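# On Helly's Theorem: Witness Families and Their Helly Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a family of convex bodies in $\mathbb R^d$ a witness family for the $k$th intrinsic volume $V_k$ if $V_k$ is bounded away from zero on the family and every body with sufficiently large $V_k$ contains a member. We show that the least Helly number of the property "contains a member," taken over all witness families, is $d(d-k+1)$ up to absolute factors. Thus it is linear in $d$ for volume and surface area, where ellipsoids give a quadratic bound. For the diameter it is $d^2/2+O(d)$. For the volume we construct an affinely covariant functional that lies within a factor $1+\varepsilon$ of the volume radius of the John ellipsoid and satisfies an exact Helly theorem with $O(d/\varepsilon)$ sets, for $0<\varepsilon\le1$. In contrast, a colorful Helly theorem for an affinely invariant witness family for the volume needs at least $d(d+3)/2$ colors.

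## 1. Introduction

Let $\mathcal K^d$ be the set of *convex bodies* in $\mathbb R^d$, that is, of nonempty compact convex sets, possibly without interior. *Helly's theorem* [7] says:

*If finitely many members of $\mathcal K^d$ have no common point, then some $d+1$ or fewer of them have none.*

Brieden and Gritzmann [4, Theorem 4.1], extending results of Vincensini and Klee, replaced the common point by a common inscribed body from a prescribed family. If this is a closed convex family of Minkowski combinations with $n$ parameters, then $n+1$ takes the place of $d+1$. Their examples use such bodies to certify the size of an intersection, and they observe that $n+1$ need not be the best number.

The usual measures of size do not themselves satisfy such *exact* theorems. Bárány, Katchalski, and Pach [2] showed that $2d$ members of a family determine the volume, or the diameter, of its intersection up to a factor depending on $d$. For $d\ge2$ some loss is unavoidable with any fixed number of members. Exactness is restored by suitable witnesses. Containing an ellipsoid of given volume has Helly number $d(d+3)/2$, by a result of Damásdi (see [14, Corollary 1.0.3]). Sarkar, Xue, and Soberón [14, Theorem 2.2.1] obtained the same upper bound for ellipsoids with a given sum of axes, which witness the diameter. Dillon and Soberón [5] showed that the $\ell_\infty$-diameter has Helly number $2d^2$. These bounds come from counting parameters, and we know of no earlier subquadratic bound for a family that captures one of the intrinsic volumes.

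This paper asks what the best Helly number is when *all* families of witnesses are admitted. We determine its order for every intrinsic volume. For the diameter, counting parameters is asymptotically optimal. For volume and surface area it misses the truth by a factor of order $d$.

Section 2 defines the problem and states the results. Section 3 contains the constructions, and Section 4 the lower bounds. For background on convex bodies see [16].

## 2. Exact Helly-Type Problems and Main Results

Given $\mathcal A\subset\mathcal K^d$, call a closed convex set *large* if it contains a member of $\mathcal A$, and *small* otherwise. The *Helly number* of $\mathcal A$ is the least $h$ such that every finite subfamily of $\mathcal K^d$ with small intersection has at most $h$ members with small intersection. The same then holds for finite families of closed convex sets: intersect them with a ball that contains a witness for each large subintersection.

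For $1\le k\le d$ let $v_k(K)$ be the largest $k$-volume of a simplex with $k+1$ vertices in $K$. In particular, $v_1$ is the diameter. Up to factors depending only on $d$, both $v_k(K)$ and $V_k(K)$ equal the product of the $k$ longest semiaxes of the John ellipsoid of $K$, taken in its affine hull. So either may be used in the following definition.

A *witness family for $v_k$* is a family $\mathcal A$ for which there are $0<c\le C<\infty$ such that bodies with $v_k<c$ are small and bodies with $v_k>C$ are large. No convexity, invariance, or finite dimensionality is required of $\mathcal A$.

**Exact Helly Problem.** Find the least Helly number $H(d,k)$ of a witness family for $v_k$ in $\mathbb R^d$.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that, for $1\le k\le d$,*
$$2k+\frac{(d-k)(d+k+1)}2\ \le\ H(d,k)\ \le\ \min\Big\{C_0\,d(d-k+1),\ \frac{d(d+3)}2\Big\}.$$

The left side is at least $d(d-k+1)/2$, so $H(d,k)=\Theta(d(d-k+1))$. For $k=o(d)$ we get $H(d,k)=(\frac12+o(1))d^2$, and for the diameter
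$$\frac{d(d+1)}2+1\le H(d,1)\le\frac{d(d+3)}2 .$$

For the volume more is true. Let $\rho(K)$ be the radius of a ball with the volume of the largest ellipsoid in $K$, and $\rho(K)=0$ if $K$ has no interior. The quadratic Helly number of $\rho$ does not survive a small perturbation.

**Theorem 2.2.** *For $0<\theta\le\frac12$ there is a functional $\rho_\theta:\mathcal K^d\to[0,\infty)$ with the following properties.*

(i) *It is monotone and translation invariant, $\rho_\theta(AK)=|\det A|^{1/d}\rho_\theta(K)$ for $A\in GL_d$, and $\rho_\theta(K+L)\ge\rho_\theta(K)+\rho_\theta(L)$.*

(ii) $\rho\le\rho_\theta\le e^{4\theta}\rho$.

(iii) *Every finite subfamily of $\mathcal K^d$ with intersection $K\ne\emptyset$ has at most $2\lceil 8d/\theta\rceil+5d$ members whose intersection $K'$ satisfies $\rho_\theta(K')=\rho_\theta(K)$.*

In particular $2d\le H(d,d)\le37d$. The family $\{\rho_\theta\ge1\}$ is convex under Minkowski addition, like the families of [4]. However, a parametrization that turns "contained in $K$" into a convex condition in $\mathbb R^n$ also yields a colorful theorem with $n+1$ colors, by Lovász's theorem [1]. The topological method of [14] does too, by [9]. The next result shows that such arguments cannot give the linear bound of Theorem 2.2.

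**Theorem 2.3.** *Let $\mathcal A$ be a witness family for $v_d$ that is invariant under volume-preserving affine maps. Suppose that from any $c$ finite subfamilies of $\mathcal K^d$, each with small intersection, one member each can be chosen so that the chosen bodies have small intersection. Then $c\ge d(d+3)/2$.*

The number $H(d,k)$ also has a description without witnesses. Start with a body $K_0$ with $v_k(K_0)\le1$. In round $t$ an adversary presents a finite subfamily of $\mathcal K^d$ whose intersection lies in $K_{t-1}$. We keep at most $h$ members, and $K_t$ is their intersection. The theorems of [2] allow a loss in every round, and the question is whether these losses must accumulate.

**Remark 2.4.** *There is a strategy that keeps $v_k(K_t)$ below a constant depending only on $d$ if and only if $h\ge H(d,k)$.* Indeed, scale an optimal witness family so that all starting bodies are small, and keep $K_t$ small. Conversely, given such a strategy, the bodies that lie in no reachable $K_t$ form a witness family with Helly number at most $h$.

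The closest precedent for Theorem 2.2 concerns a single round. Friedland [6] selects $O(d/\varepsilon)$ log-concave functions that preserve the integral of the functional John ellipsoid up to $(1+\varepsilon)^d$. He uses spectral sparsification under linear constraints; see also [10]. Part (ii) rests on an estimate of this known kind, which we prove directly. The new point is the equality in (iii). Bounding the size of a support by comparing second variations also appears in [6]. Our normalization is Lewis's position [11], [15], the exchange step resembles local search for optimal designs [12], and Vaidya's method [17] suggested controlling $O(d)$ constraints by a determinant potential.

We do not determine the best constant in $H(d,d)=\Theta(d)$, and we make no claim about the complexity of evaluating $\rho_\theta$. For $k<d$ the ratio $C/c$ of our families depends on $d$ and is not optimized.

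## 3. Families with Small Helly Numbers

This section proves Theorem 2.2 and the upper bounds in Theorem 2.1. We write:

- $\mathbb B^d$ for the Euclidean unit ball, and $h_K$ for the support function of $K$;
- $a=(a_1,\dots,a_N)$ for a tuple of vectors, called *balanced* if $\sum a_i=0$;
- $Ta=(Ta_1,\dots,Ta_N)$ and $h_K(a)=\sum h_K(a_i)$;
- $M_p(a)=\sum_{a_i\ne0}|a_i|^{p-2}a_ia_i^{\top}$, for $0<p\le1$.

We use John's theorem [8]. If $\mathbb B^d$ is the largest ellipsoid in $K$, then $K\subset d\,\mathbb B^d$, and there are unit vectors $u_j$ and numbers $c_j>0$ with $h_K(u_j)=1$, $\sum c_ju_j=0$, and $\sum c_ju_ju_j^\top=I$.

The idea is as follows. A balanced tuple with $h_K(a)$ small certifies that $K$ is small, and we take an optimal certificate of fixed length $N=O(d)$. An exponent $p<1$ forces all its vectors to carry little weight. A second variation then shows that, on average, each of them is a combination of only a few facet normals of $K$.

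We work with two functions on $GL_d$, each with an associated number $D$:
$$\begin{aligned}W_0(T)&=\log|\det T|,&&0<p\le1,&&D=d;\\ W_1(T)&=12\log|\det T|+\tfrac12\log\det(I+T^\top T),&&p=\tfrac12,&&D=13d.\end{aligned}$$
Both depend only on the singular values of $T$. The second is needed only for $k<d$. Below, $W$ stands for either one.

**Lemma 3.1.** *For each $T\in GL_d$ there is a symmetric matrix $C$ with $\operatorname{tr}(I+C)\le D$ such that, for all $S\succ0$,*
$$W(ST)\le W(T)+\log\det S+\tfrac1p\operatorname{tr}\big(C(S^p-I)\big).$$

*Proof.* For $W_0$ take $C=0$. For $W_1$ let $G=T(I+T^\top T)^{-1}T^\top$, so that $0\preceq G\preceq I$. Write $S=R^2$, and obtain $R_0$ from $R$ by replacing each eigenvalue $r$ by $r_0=\min\{r,2\}$. For $Q\succeq I$ and $X\succeq0$ we have $\det(I+QXQ)\le(\det Q)^2\det(I+X)$. Apply this with $Q=R^2R_0^{-2}$ and $X=R_0^2TT^\top R_0^2$, and then use the concavity of $\log\det$. This gives
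$$\tfrac14\log\frac{\det(I+T^\top S^2T)}{\det(I+T^\top T)}\le\log\frac{\det R}{\det R_0}+\tfrac14\operatorname{tr}\big(G(R_0^4-I)\big).$$

For $0\le\gamma\le1$ and $r>0$ we claim that
$$\log(r/r_0)+\gamma(r_0^4-1)/4\le\gamma(r-1)+11(r-1-\log r).$$
For $r\le2$ this follows from $(r^4-1)/4-(r-1)=(r-1)^2(r^2+2r+3)/4$ and $r-1-\log r\ge(r-1)^2/4$. For $r>2$ the right side has the larger derivative.

Summing in an eigenbasis of $R$ yields
$$W_1(ST)-W_1(T)\le\log\det S+2\operatorname{tr}\big((G+11I)(R-I)\big).$$
So $C=G+11I$ will do. $\square$

Define
$$W^*(a)=\sup_{T\in GL_d}\Big\{W(T)-\tfrac1p\sum|Ta_i|^p\Big\}.$$
This function is lower semicontinuous. If $a$ spans $\mathbb R^d$, the expression in braces tends to $-\infty$ as $T$ leaves every compact subset of $GL_d$, so the supremum is attained. Otherwise $W^*(a)=\infty$.

For a unit vector $u$, Jensen's inequality gives $(u^\top S^2u)^{p/2}\ge u^\top S^pu$. Hence
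$$\sum|Sa_i|^p\ge\operatorname{tr}\big(S^pM_p(a)\big)\qquad(S\succ0).\tag{1}$$

**Lemma 3.2.** *Let $a$ span $\mathbb R^d$, and let $T$ attain $W^*(a)$. Then $\sum|Ta_i|^p\le D$, and $M_p(Ta)=I$ if $W=W_0$. If $a'$ is any tuple and $\Delta=M_p(Ta')-M_p(Ta)$ satisfies $I+\Delta\succ0$, then*
$$W^*(a')\le W^*(a)-\tfrac1p\log\det(I+\Delta).$$

*Proof.* Take $C$ from Lemma 3.1. The inequality there is an equality at $S=I$, so for symmetric $Y$ the derivative of $W((I+tY)T)$ at $0$ is $\operatorname{tr}((I+C)Y)$. Optimality of $T$ gives $M_p(Ta)=I+C$, which proves the first assertions.

Every $T'\in GL_d$ equals $UST$ with $U$ orthogonal and $S\succ0$. By (1) and Lemma 3.1,
$$W(T')-\tfrac1p\sum|T'a_i'|^p\le W^*(a)+\tfrac1p\Big(d+\log\det S^p-\operatorname{tr}\big((I+\Delta)S^p\big)\Big).$$
Now apply $d+\log\det X\le\operatorname{tr}X$ to $X=S^{p/2}(I+\Delta)S^{p/2}$. $\square$

Let $0<\theta\le\frac12$, $p=1-\theta$, and $N\ge16D/\theta$. Set
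$$f(K)=\inf\{h_K(a)+W^*(a):\ a\in(\mathbb R^d)^N\text{ balanced}\}\in[-\infty,\infty).$$
On $\mathcal K^d$ the functional $f$ is monotone, translation invariant, and upper semicontinuous. The next statement is the main step.

**Proposition 3.3.** *Let $K$ be a $d$-dimensional polytope given by finitely many linear inequalities. Then at most $N+5d$ of them define a polytope $K'$ with $f(K')=f(K)$.*

*Proof.* Assume $0\in\operatorname{int}K$. Then $h_K(a)$ grows linearly in $\|a\|$. The choice $T=I/(1+\|a\|)$ shows that $W^*(a)\ge-D\log(1+\|a\|)-N/p$. Hence the infimum is attained, at a tuple $a$ that spans $\mathbb R^d$. Let $T$ attain $W^*(a)$. Put $w_i=|Ta_i|^p$ and, if $a_i\ne0$, $u_i=Ta_i/|Ta_i|$. Order the indices so that $w_1\ge\dots\ge w_N$.

We first show that $w_1\le1/5$. Replace $a_1,a_{N-1},a_N$ by $a_1/2,\ a_1/2,\ a_{N-1}+a_N$. The tuple stays balanced, and $h_K(a)$ does not increase. Moreover,
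$$\Delta\succeq(2^\theta-1)w_1u_1u_1^\top-E,$$
where $E\succeq0$ has trace $\eta=w_{N-1}+w_N\le2D/N\le\theta/8$. Minimality and Lemma 3.2 give
$$1\ge\det(I+\Delta)\ge(1-\eta)\big(1+(2^\theta-1)w_1\big).$$
Since $\eta/(1-\eta)\le2\theta/15$ and $2^\theta-1\ge2\theta/3$, we get $w_1\le1/5$.

For $a_i\neq0$ choose $x_i\in K$ maximizing $\langle a_i,\cdot\rangle$. Then $a_i$ is a combination, with positive coefficients, of linearly independent outer normals of inequalities that are tight at $x_i$. Let $J_i$ be the set of these inequalities, and $L_i$ the span of their normals. Near $a_i$ in $L_i$ we have $h_K=\langle\cdot,x_i\rangle$.

The inequalities in $\bigcup J_i$ define a set $K'\supset K$ with $h_{K'}(a)=h_K(a)$. It is bounded because $a$ is balanced and spanning, and $f(K')=f(K)$. It remains to count the inequalities. Let
$$V=\bigoplus_{a_i\ne0}(TL_i\cap u_i^\perp),\qquad\|v\|^2=\sum w_i|v_i|^2,\qquad n=\dim V.$$
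Then $\sum|J_i|\le N+n$.

For $v\in V$ define $a(t)$ by $Ta_i(t)=|Ta_i|(u_i+tv_i)$, leaving zero vectors unchanged. These tuples are balanced for all $v$ in a subspace $V'$ of dimension at least $n-d$. The corresponding matrices $\Delta(t)$ satisfy
$$\Delta(t)=tX(v)+O(t^2),\qquad X(v)=\sum w_i(u_iv_i^\top+v_iu_i^\top),$$
and $\operatorname{tr}\Delta(t)=\sum w_i\big((1+t^2|v_i|^2)^{p/2}-1\big)$. Therefore
$$\log\det(I+\Delta(t))=\tfrac{t^2}2\big(p\|v\|^2-\operatorname{tr}X(v)^2\big)+O(t^3).$$
Near $t=0$ the function $h_K(a(t))$ is affine, so it does not increase for one sign of $t$. Minimality and Lemma 3.2 thus force $\operatorname{tr}X(v)^2\ge p\|v\|^2$ on $V'$.

Consequently the nonnegative quadratic form $\operatorname{tr}X(v)^2$ has trace at least $p(n-d)$ on $(V,\|\cdot\|)$. On a unit vector of the $i$th summand its value is $2w_i\le2/5$. So $(n-d)/2\le2n/5$, that is, $n\le5d$. $\square$

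**Lemma 3.4.** *Let $\pi:\mathbb R^{d+r}\to\mathbb R^d$ be linear and onto, with $r\ge0$. Suppose a finite subfamily of $\mathcal K^{d+r}$ has intersection $K\ne\emptyset$ with $f(\pi K)<\tau$. Then at most $(N+5d)(r+1)$ of its members have an intersection $K'$ with $f(\pi K')<\tau$.*

*Proof.* By upper semicontinuity we may replace each member by a close polytope containing it in its interior. Apply Proposition 3.3 to the facet inequalities of $\pi K$.

The preimage in $K$ of a facet of $\pi K$ is a face of dimension at least $d-1$. So the normals of the defining inequalities of $K$ that are tight on this whole face span at most $r+1$ dimensions. By linear programming duality and Carathéodory's theorem, at most $r+1$ of these inequalities imply the facet inequality. Keep one member for each inequality used. $\square$

*Proof of Theorem 2.2.* Let $p=1-\theta$, $n=\lceil8d/\theta\rceil$, and $N=2n$. Define
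$$\Phi_p(a)=\inf_{|\det T|=1}\Big(\sum|Ta_i|^p\Big)^{1/p},\qquad\rho_\theta(K)=N^{\theta/p}\inf_a\frac{h_K(a)}{\Phi_p(a)},$$
where $a$ runs over the balanced spanning $N$-tuples. Part (i) follows from $\Phi_p(Aa)=|\det A|^{1/d}\Phi_p(a)$ and the additivity of support functions.

Optimizing the scale of $T$ gives $W_0^*=-d\log\Phi_p+\text{const}$; this also holds for $p=1$. Optimizing the scale of $a$ then gives $f=d\log\rho_\theta+\text{const}$. As there are only finitely many subfamilies, Lemma 3.4 with $r=0$ and $\tau\downarrow f(K)$ proves (iii).

Suppose $K$ contains a translate of $\rho\,T^\top\mathbb B^d$ with $|\det T|=1$. By Hölder's inequality,
$$h_K(a)\ge\rho\sum|Ta_i|\ge\rho N^{-\theta/p}\Phi_p(a).$$
This is the lower bound in (ii).

For the upper bound we may assume, by monotonicity, approximation from outside, and (i), that $\mathbb B^d$ is the John ellipsoid of $K$. John's theorem gives a balanced tuple $a=(c_ju_j)$ with $h_K(a)=d$ and $M_1(a)=I$. By (1), $\Phi_1(a)\ge d$. We shorten this tuple step by step.

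Suppose it has $m>n$ nonzero vectors. By Lemma 3.2 there is $T$ with $M_1(Ta)=I$. Write $Ta_i=w_iu_i$ with $|u_i|=1$, so that $\sum w_i=d$. On a set $J$ of $s=\lceil m/2\rceil\ge8d$ indices we have $w_i\le2d/m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the subspace given by
$$\sum x_ia_i=0,\qquad\sum x_ih_K(a_i)=0,\qquad\sum x_iw_i=0.$$
Its rank is at least $s-d-2\ge s/2$, so $\sum\Pi_{jj}^2\ge s/4$. The quadratic form $Q(x)=\operatorname{tr}\big(\sum x_iw_iu_iu_i^\top\big)^2$ satisfies
$$\sum_jQ(\Pi e_j)\le\operatorname{tr}Q\le4sd^2/m^2.$$
Hence $Q(\Pi e_j)\le16d^2\Pi_{jj}^2/m^2$ for some $j$ with $\Pi_{jj}>0$. Let $x$ be the negative multiple of $\Pi e_j$ whose least coordinate is $-1$. Then $Q(x)\le16d^2/m^2\le1/16$.

Replace $a_i$ by $(1+x_i)a_i$ for $i\in J$. At least one vector vanishes, and both balance and $h_K(a)$ are preserved. Here $\operatorname{tr}\Delta=0$ and $\operatorname{tr}\Delta^2=Q(x)$, so $\log\det(I+\Delta)\ge-16d^2/m^2$. By Lemma 3.2, $\log\Phi_1$ drops by at most $16d/m^2$. Since $\sum_{m>n}16d/m^2\le2\theta$, we end with at most $n$ vectors and $\Phi_1(a)\ge de^{-2\theta}$.

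For this last tuple take $T$ and $w_i$ as before. Split each $a_i$ into $\lceil nw_i/d\rceil$ equal parts. After adding zeros this is a balanced $N$-tuple $a'$ with $h_K(a')=d$ and $M_p(Ta')\succeq(n/d)^\theta I$. By (1),
$$\Phi_p(Ta')\ge n^{\theta/p}d\ge n^{\theta/p}\Phi_1(Ta).$$
Thus $\Phi_p(a')\ge n^{\theta/p}de^{-2\theta}$, and $\rho_\theta(K)\le2^{\theta/p}e^{2\theta}\le e^{4\theta}$. $\square$

For $k<d$ we need two known results.

**Proposition 3.5** [2]. *There is $\delta(d)>0$ such that, if any $2d$ or fewer members of a finite family of convex sets in $\mathbb R^d$ have an intersection of diameter at least $1$, then the whole intersection has diameter at least $\delta(d)$.*

**Proposition 3.6** (Gel'fand and Naimark; see [3, Theorem III.4.5]). *The decreasingly ordered singular values of $m\times m$ matrices satisfy, for every $J\subset\{1,\dots,m\}$,*
$$\prod_{j\in J}s_j(AB)\le\prod_{j\in J}s_j(A)\prod_{j=1}^{|J|}s_j(B).$$

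The construction bounds $O(d-k)$ thin directions one by one and controls the other directions by $W_1$. Since $W_1$ charges more for growth than it credits for shrinking, a substantial change of shape makes $v_k$ drop. This drop pays for choosing the directions anew.

*Proof of Theorem 2.1, upper bounds.* Let $n=d(d+3)/2$. Consider the pairs $(z,T)\in\mathbb R^n$ with $T\succeq0$. Those for which the $k$th elementary symmetric function of the eigenvalues of $T$ is at least $1$ form a convex set $\Gamma$ [13]. The corresponding ellipsoids $z+T\mathbb B^d$ form a witness family for $v_k$.

If any $n$ or fewer of the bodies $K_i$ have large intersection, then all of them have a common point. Hence any $n+1$ among $\Gamma$ and the convex sets $\{(z,T):z+T\mathbb B^d\subset K_i\}$ intersect. Helly's theorem gives $H(d,k)\le n$. This is the argument of [4] and [14].

Put $q=d-k$, $r=52q$, and $m=d-r$. The case $q=0$ follows from Theorem 2.2, and the case $r\ge d$ from the bound just proved. So let $q,m\ge1$. Let $f$ be the functional on $\mathcal K^m$ belonging to $W_1$ and $N=416m$, and fix a real $\tau>f(\mathbb B^m)$. Let $\pi$ be the projection onto the first $m$ coordinates. We shall choose a large $s$, and then a large $\Lambda$. Terms $O(1)$ are bounded in terms of $d$ alone.

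For $x\in\mathbb R^d$ put $x(J)=\sum_{j\in J}x_j$ and
$$\Psi(x)=\Lambda\log\sum_{|J|=k}e^{x(J)/\Lambda}.$$
Then $0\le\Psi(x)-\max_{|J|=k}x(J)\le\Lambda\log\binom dk$. We have $\partial_j\Psi=1-\omega_j$, where $\omega_j$ is the share of the sum contributed by the sets $J\not\ni j$. Note that $\sum\omega_j=q$.

If $x_1\ge\dots\ge x_d$, then $\omega_1\le\dots\le\omega_d$, so $\omega_j\le1/52$ for $j\le m$. Within $\ell_\infty$-distance $\Lambda/(4d)$ of $x$ the shares change by a factor of at most $e^{1/2}<2$. So if $y$ is within that distance and $y_j=x_j$ for $j>m$, then
$$\Psi(y)\le\Psi(x)+\sum(y_j-x_j)+\tfrac1{26}\sum(x_j-y_j)^+.\tag{2}$$

A *frame* is a matrix $L=\operatorname{diag}(e^{-x_1},\dots,e^{-x_d})\,U$ with $U$ orthogonal, $x_1\ge\dots\ge x_d$, and $\Psi(x)\le0$. It *holds* a body $K$ if

(a) $f(\pi LK)<\tau$;

(b) $LK$ has width less than $3$ in each of the last $r$ coordinate directions;

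(c) $\operatorname{diam}LK<e^s$.

Let $\mathcal A$ consist of the bodies held by no frame. The conditions pass to subsets, so a body is small exactly when some frame holds it. Small bodies have $v_k\le e^{ks}$. Conversely:

$(*)$ A body is small if it lies in an ellipsoid with semiaxes $e^{y_j}$, where $\Psi(y)\le0$.

Indeed, some frame maps that ellipsoid to a unit ball. By John's theorem, $(*)$ applies to all bodies with sufficiently small $v_k$. Thus $\mathcal A$ is a witness family for $v_k$.

Consider a finite family with small intersection $K$. If $K=\emptyset$, use Helly's theorem. Otherwise let $L$ hold $K$. By Lemma 3.4, at most $421m(r+1)$ members preserve (a). A strict upper bound on a support value of $K$ is preserved by at most $d$ members, by Helly's theorem applied with one additional half-space. So $2dr$ members preserve (b). By Proposition 3.5, another $2d$ members keep the diameter in (c) below $e^s/\delta(d)$. Let $P$ be the intersection of all these members, of which there are at most $423d(r+1)$. It suffices to show that $P$ is small.

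If $P$ satisfies (c), we are done. Otherwise enlarge $P$ slightly so that it has interior points and still satisfies (a) and (b). For large $s$ the body $Q=\pi LP$ has diameter $e^{s+O(1)}$. Let $z+T\mathbb B^m$ be its John ellipsoid, where $T\succ0$ has eigenvalues $e^{t_j}$. Put $\sigma=\sum t_j^+$. Then
$$s-O(1)\le\sigma\le ds+O(1).$$
For every balanced $a$,
$$h_Q(a)+W_1^*(a)\ge W_1(T)+\sum\big(|Ta_i|-2|Ta_i|^{1/2}\big)\ge12\sum t_j+\sigma-N.$$
So (a) gives $\sum t_j\le(\kappa-\sigma)/12$, where $\kappa=\tau+N$. For large $s$ we have $\sigma\ge|\kappa|$. We may therefore raise negative $t_j$ toward $0$ until $\sum t_j=(\kappa-\sigma)/12$. This enlarges the ellipsoid and leaves $\sigma$ unchanged.

Now $Q\subset z+mT\mathbb B^m$. Together with (b) this puts $P$ in a translate of $2d\,L^{-1}(T\oplus I)\mathbb B^d$. That ellipsoid has semiaxes $2d\,e^{y_j}$, where $y_j=x_j$ for $j>m$ and $e^{y_1}\ge\dots\ge e^{y_m}$ are the singular values of $\operatorname{diag}(e^{x_1},\dots,e^{x_m})T$. Taking determinants and using Proposition 3.6, we find
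$$\sum(y_j-x_j)=\frac{\kappa-\sigma}{12},\qquad\sum(y_j-x_j)^+\le\sigma,\qquad\sum(x_j-y_j)^+\le\frac{13\sigma-\kappa}{12}.$$
In particular $\|y-x\|_\infty\le2\sigma$. If $\Lambda$ is large in terms of $d$ and $s$, then (2) applies and gives $\Psi(y)\le-\sigma/24+O(1)$. The factor $2d$ adds $k\log(2d)$ to $\Psi$. For large $s$ the total is negative, and $P$ is small by $(*)$. $\square$

## 4. Lower Bounds

We prove the lower bound in Theorem 2.1 by induction along the coordinate subspaces $\mathbb R^k\subset\dots\subset\mathbb R^d$. The first step regularizes the witness family. An *expansion* is an affine map that decreases no distance.

**Lemma 4.1.** *There is a witness family for $v_k$ with Helly number $H(d,k)$ and the following properties.*

(R1) *Images of large sets under expansions of $\mathbb R^d$ are large.*

(R2) *If $K$ is large, then so is $\lambda K$ for all $\lambda<1$ close enough to $1$.*

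(R3) *If $K\in\mathcal K^d$ is small and $0<\lambda<1$, then $\lambda K+\varepsilon\mathbb B^d$ is small for some $\varepsilon>0$.*

*Proof.* Start with an optimal family, and let $h=H(d,k)$. Call a body $K$

- *1-large* if $K+\varepsilon\mathbb B^d$ is large for all $\varepsilon>0$;
- *2-large* if all its images under expansions are 1-large;
- *3-large* if $\lambda K$ is 2-large for some $\lambda\in(0,1)$.

These properties are monotone. They define witness families for $v_k$, because $v_k$ is continuous, homogeneous, and nondecreasing under expansions.

Each has Helly number at most $h$. For the first, apply the original Helly property to the bodies $K_i+\varepsilon\mathbb B^d$, whose intersection decreases to $\bigcap K_i$ as $\varepsilon\downarrow0$. For the second, treat each expansion separately. For the third, use one $\lambda$ for the finitely many subfamilies involved.

Take the family of 3-large bodies. Then (R1) and (R2) are immediate. The 1-large bodies form a closed set in the Hausdorff metric, and hence so do the 2-large bodies. If $K$ is not 3-large, then $\lambda K$ is not 2-large, and neither is some $\lambda K+\varepsilon\mathbb B^d$. As 3-large bodies are 2-large, (R3) follows. $\square$

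Fix such a family, and let $k\le m\le d$. An expansion $\mathbb R^m\to\mathbb R^d$ extends to one of $\mathbb R^d$, by mapping orthogonal complements isometrically. So (R1) applies to these maps as well.

For a system $\ell=(\ell_1,\dots,\ell_n)$ of affine functions on $\mathbb R^m$ let
$$P(\ell)=\{x\in\mathbb R^m:\ell_i(x)\ge0\text{ for all }i\}.$$
We call $\ell$ large or small according as $P(\ell)$ is. We call it *proper* if all $\ell_i$ are positive at some common point. Shrinking a witness slightly toward that point shows:

(R4) If $\ell$ is proper and large, then all $\ell_i$ are positive on some large convex body.

Thus largeness is an open condition on proper systems. If $\ell$ is proper and small, then $P(\ell)$ is bounded, since otherwise it would contain bodies with arbitrarily large $v_k$.

A proper small system is *critical* if deleting any one function makes it large. Every proper small system contains a critical one. Let $n_m$ be the greatest length of a critical system on $\mathbb R^m$. Then $n_m\le H(d,k)$, and a tiny cube shows that $n_k\ge2k$.

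The next lemma supplies a substitute for the contact points of an optimal witness.

**Lemma 4.2.** *Let $n=n_m$, and let $\mathcal E$ be the $(m+1)$-dimensional space of affine functions on $\mathbb R^m$. There are a critical system $\ell\in\mathcal E^n$ and functionals $G_1,\dots,G_n$ spanning $\mathcal E^*$ with the following property. If $\mu\in\mathcal E^n$ and $\sum G_i(\mu_i)>0$, then $\ell+t\mu$ is large for all sufficiently small $t>0$.*

*Proof.* By (R2), we can shrink a critical system of length $n$ to a critical system $\ell^0$ for which $(1+\delta)P(\ell^0)$ is small for some $\delta>0$. Fix an inner product on $\mathcal E$. By (R4) there is a closed ball $\mathcal B\subset\mathcal E^n$ about $\ell^0$ whose systems are all positive on one fixed ball of $\mathbb R^m$ and are large after any one deletion.

Consider the pairs $(\ell,\varphi)$, with $\varphi(x)=Tx+z$ an affine map of $\mathbb R^m$, such that
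$$T^\top T\succ I,\qquad\ell\circ\varphi\in\mathcal B,\qquad\ell\text{ is small}.$$
Since $P(\ell)=\varphi(P(\ell\circ\varphi))$, and likewise for subsystems, every such $\ell$ is critical by (R1). Maximize
$$F(\ell,\varphi)=\log\det(T^\top T-I)-\Lambda\|\ell\circ\varphi-\ell^0\|^2.$$

The maximum exists. By translation invariance it suffices to consider $z=0$. The matrices $T$ are bounded, because they are expansions that map a fixed ball to a small set. Smallness is a closed condition on proper systems, and $F\to-\infty$ as $T^\top T-I$ degenerates.

There is a feasible pair with $\ell\circ\varphi=\ell^0$ and $T=(1+\delta)I$. So for large $\Lambda$ a maximizer $(\ell,\varphi)$ has $\ell\circ\varphi\in\operatorname{int}\mathcal B$. Define
$$G_i(\nu)=-2\Lambda\langle\ell_i\circ\varphi-\ell_i^0,\ \nu\circ\varphi\rangle\qquad(\nu\in\mathcal E).$$
If $\sum G_i(\mu_i)>0$, then $F(\ell+t\mu,\varphi)>F(\ell,\varphi)$ for small $t>0$, so $\ell+t\mu$ is large.

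Suppose that some $\nu\ne0$ is annihilated by all $G_i$. Assume first that $\nu$ has gradient $v\ne0$, and put $\varphi_t=\varphi+t(\nu\circ\varphi)v$. Then
$$\ell_i\circ\varphi_t=\big(\ell_i+t\langle\nabla\ell_i,v\rangle\nu\big)\circ\varphi,$$
so the penalty term of $F(\ell,\varphi_t)$ has derivative zero at $t=0$. The linear part of $\varphi_t$ is $(I+tvv^\top)T$, so the logarithmic term has positive derivative. This contradicts maximality.

Hence $\nu$ is constant, and $G_i(1)=0$ for all $i$. Let $\psi\in\mathcal E$ be positive on $P(\ell)$, and replace one $\ell_i$ by $\ell_i-t\psi$ with $t>0$ small. The new solution set meets $P(\ell)$ and misses $P(\ell)\cap\{\ell_i=0\}$. By convexity it lies in $P(\ell)$, so it is small. Therefore $G_i(\psi)\ge0$.

Every affine function becomes positive on $P(\ell)$ after a constant is added. So $G_i\ge0$ on $\mathcal E$, which means $G_i=0$. But then nonconstant functions are annihilated too, and this was excluded. $\square$

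**Lemma 4.3.** *For $k\le m<d$ we have $n_{m+1}\ge n_m+m+1$.*

*Proof.* Take $n$, $\ell$, and $G_i$ from Lemma 4.2. Choose $g_1,\dots,g_n>0$ such that
$$\sum_{i\notin J}s_ig_iG_i\notin\operatorname{span}\{G_i:i\in J\}\tag{3}$$
for every set $J$ of at most $m$ indices and all signs $s_i$. This is possible because the $G_i$ span $m+1$ dimensions, so each of these finitely many conditions excludes a proper subspace of vectors $g$.

Let $\Sigma\subset\{1,\dots,n\}\times\{\pm1\}$ have at most $n+m$ elements. We claim that there is $\nu_\Sigma\in\mathcal E$ for which
$$Q_\Sigma=\{x\in\mathbb R^m:\ell_i(x)+sg_i\nu_\Sigma(x)\ge0\text{ for all }(i,s)\in\Sigma\}$$
is large. If some index $i$ does not occur in $\Sigma$, take $\nu_\Sigma=0$.

Otherwise the set $J$ of indices occurring twice has at most $m$ elements. Every other index $i$ occurs with a single sign $s_i$. By (3) there is $\nu\in\mathcal E$ with $G_i(\nu)=0$ for $i\in J$ and $\sum_{i\notin J}s_ig_iG_i(\nu)>0$. Take $\nu_\Sigma=t\nu$ with $t>0$ small, so that the system defining $Q_\Sigma$ is proper. A subsystem of length at most $n$ either omits an index or uses each index exactly once. In the first case it is large by (R4), and in the second by Lemma 4.2. Since $n=n_m$, there is no critical subsystem. This proves the claim.

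By (R2), fix $\lambda\in(0,1)$ such that all the sets $\lambda Q_\Sigma$ are large. For $R>0$ consider the proper system of the $2n$ functions
$$(x,y)\mapsto\ell_i(x/\lambda)+sRg_iy\qquad(1\le i\le n,\ s=\pm1)$$
on $\mathbb R^{m+1}$. The solution set of the subsystem $\Sigma$ contains the image of $\lambda Q_\Sigma$ under the expansion $x\mapsto(x,\nu_\Sigma(x/\lambda)/R)$. So every subsystem of length at most $n+m$ is large.

The solution set of the whole system lies within distance $O(1/R)$ of $\lambda P(\ell)$. By (R3) it is small for large $R$. It therefore has a critical subsystem of length at least $n+m+1$. $\square$

*Proof of Theorem 2.1, lower bound.* By Lemma 4.3,
$$H(d,k)\ge n_d\ge2k+\sum_{m=k}^{d-1}(m+1)=2k+\frac{(d-k)(d+k+1)}2.\qquad\square$$

Finally we turn to the colorful problem.

*Proof of Theorem 2.3.* The hypothesis extends to closed convex sets by truncation. Taking all color classes equal shows that the Helly number of $\mathcal A$ is at most $c$. So $c\ge2d$ by Theorem 2.1, which settles $d=1$. Let $d\ge2$, and suppose $c<d(d+3)/2$.

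Scale so that the supremum of the radii of small balls is $1$. By invariance, every ellipsoid $E$ with $\rho(E)>1$ is large. For $n\ge3$, a polytope between $(1-2/n)\mathbb B^d$ and $(1-1/n)\mathbb B^d$ is small, and at most $c$ of its facet half-spaces already have small intersection. Hence there are unit vectors $u_1^n,\dots,u_c^n$ for which
$$\{x:\langle u_j^n,x\rangle\le1-2/n\text{ for }j=1,\dots,c\}$$
is small. Passing to a subsequence, assume $u_j^n\to u_j$.

The vectors $\chi(u)=(uu^\top-I/d,\ u)$ with $|u|=1$ span the space of pairs consisting of a traceless symmetric matrix and a vector. This space has dimension $d(d+3)/2-1\ge c$. For each choice $j_1,\dots,j_c$, the Gram determinant of $\chi(R_1u_{j_1}),\dots,\chi(R_cu_{j_c})$ is therefore a nonzero analytic function on the connected manifold $SO(d)^c$. Fix rotations $R_i$ at which none of these finitely many determinants vanishes.

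Let the $i$th color class consist of the half-spaces $\langle R_iu_j^n,x\rangle\le1-2/n$, for $j=1,\dots,c$. Each class has small intersection. Consider a choice $j_1,\dots,j_c$, and put $w_i=R_iu_{j_i}$. By linear independence there are a traceless symmetric $S$ and a vector $z$ with $w_i^\top Sw_i+\langle z,w_i\rangle=-1$ for all $i$. The ellipsoid
$$E=(1+t/2)\big(tz+e^{tS}\mathbb B^d\big)$$
has $\rho(E)=1+t/2$ and $h_E(w_i)=1-t/2+O(t^2)$. Fix a small $t>0$. Then $E$ is large, and for all large $n$ it lies in the $c$ chosen half-spaces. So for large $n$ every colorful choice has large intersection, contrary to the hypothesis. $\square$

## References

1. I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.* 40 (1982), 141–152.
2. I. Bárány, M. Katchalski, and J. Pach, Quantitative Helly-type theorems, *Proc. Amer. Math. Soc.* 86 (1982), 109–114.
3. R. Bhatia, *Matrix Analysis*, Springer-Verlag, New York, 1997.
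4. A. Brieden and P. Gritzmann, On Helly's theorem: Algorithms and extensions, *Discrete Comput. Geom.* 17 (1997), 393–410.
5. T. Dillon and P. Soberón, A mélange of diameter Helly-type theorems, arXiv:2008.13737.
6. O. Friedland, Variational sparsification, functional Helly theorems, and distance to the cube, arXiv:2610.36917.
7. E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten, *Jahresber. Deutsch. Math.-Verein.* 32 (1923), 175–176.
8. F. John, Extremum problems with inequalities as subsidiary conditions, in: *Studies and Essays Presented to R. Courant*, Interscience, New York, 1948, pp. 187–204.
9. G. Kalai and R. Meshulam, A topological colorful Helly theorem, *Adv. Math.* 191 (2005), 305–311.
10. L.C. Lau, R. Wang, and H. Zhou, Spectral sparsification by deterministic discrepancy walk, in: *Proc. Symposium on Simplicity in Algorithms*, SIAM, 2025.
11. D.R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978), 207–212.
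12. V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, Combinatorial algorithms for optimal design, in: *Proc. 32nd Conference on Learning Theory*, 2019.
13. M. Marcus and L. Lopes, Inequalities for symmetric functions and Hermitian matrices, *Canad. J. Math.* 9 (1957), 305–312.
14. S. Sarkar, A. Xue, and P. Soberón, Quantitative combinatorial geometry for concave functions, arXiv:1908.04438.
15. G. Schechtman and A. Zvavitch, Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$, *Math. Nachr.* 227 (2001), 133–142.
16. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, Cambridge University Press, Cambridge, 1993.
17. P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Programming* 73 (1996), 291–341.
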